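# Benign Overfitting in Meta-Learning with Learned Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners often train a step size for every parameter together with the initialization, as in Meta-SGD. The theory of overfitted meta-learning keeps the step size fixed, and with isotropic features it predicts a test error that tends to the null risk as the number of features grows. This paper asks what happens when the step sizes are overfitted too. We use the Gaussian linear model of Ju, Liang and Shroff, in which only $s$ of the $p$ features are true. Zero meta loss is then a system of bilinear equations. Although this system is nonconvex, we characterize all of its solutions of minimum weighted $\ell_2$-norm. We obtain an explicit descent curve and a necessary and sufficient condition for the test error to vanish. With $m$ tasks, each having $n_t$ training and $n_v$ validation samples, the error can vanish until $p$ reaches the *product* $mn_tn_v$. Every rotation-equivariant learner, including MAML, already fails once $p$ is much larger than the total number of samples. We also find a failure caused by the nonconvexity: overfitting can be benign when either the step sizes or the initialization fit the noise, and harmful when they share this work.

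## 1 Introduction

Meta-learning uses many related tasks to learn how to solve a new task from a few samples. Model-agnostic meta-learning (MAML) learns an initialization for gradient descent (Finn et al., 2017). Its common extensions also learn the step sizes, either per parameter (Meta-SGD; Li et al., 2017) or per layer (Antoniou et al., 2019). These models can have enough parameters to make the meta loss zero. In single-task regression, such overfitting is benign when the feature covariance has a few strong directions and many weak ones (Bartlett et al., 2020).

Several works study the corresponding question for MAML. Bernacchia (2021) computes the asymptotic error of the min-norm solution. Chen et al. (2022) prove benign overfitting under a spectral condition that excludes isotropic features. Ju et al. (2023) separate the number $s$ of true features from the number $p$ of isotropic model features, and describe the descent curve in $p$. They find that a larger $p$ suppresses the noise, but also drives the model error to the null risk and leaves the task diversity error of the test task intact. Appendix A discusses further work.

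The last obstacle arises because one scalar step size must serve $s$ true features and $p-s$ useless ones. Per-coordinate step sizes could remove it. They also give the learner $p$ more parameters with which to memorize noise, and they make the interpolation problem nonconvex. It is therefore unclear whether a min $\ell_2$-norm interpolator, which has no preference for sparsity, finds useful step sizes.

We answer this question when $p$ is much larger than the number of samples. We first reduce the interpolation problem to an explicit deterministic problem in $s$ variables (Theorem 1). We then derive the descent curve and its floor (Theorem 2), and determine when the test error vanishes (Theorem 3). To our knowledge, these are the first such results for jointly overfitted initializations and step sizes. They require neither anisotropic features nor a sparsity penalty.

## 2 System Model

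We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$. The first $s$ coordinates of a vector $v$ are denoted by $v_S$. Appendix B lists the main symbols.

### 2.1 Data Generation Model

Training task $i$ has a ground truth $\theta_i\in\mathbb R^s$, padded with zeros when used in $\mathbb R^p$. Its training and validation data are
$$y_i^t=(X_i^t)^T\theta_i+\eta_i^t,\qquad y_i^v=(X_i^v)^T\theta_i+\eta_i^v,$$
where $X_i^t\in\mathbb R^{p\times n_t}$ and $X_i^v\in\mathbb R^{p\times n_v}$. The learner does not know which features are true. We condition on $\theta_1,\dots,\theta_m$, so these need not share a distribution. The test task has a random ground truth $\theta^r\in\mathbb R^s$ and $n_r$ samples $y^r=(X^r)^T\theta^r+\eta^r$.

**Assumption 1 (Gaussian data).** All feature entries are $\mathcal N(0,1)$. Noise entries are $\mathcal N(0,\sigma^2)$ in the training tasks and $\mathcal N(0,\sigma_r^2)$ in the test task. These entries and $\theta^r$ are mutually independent.

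Let $\rho_i^2:=\|\theta_i\|^2+\sigma^2$, $\mu_j:=\mathbb E(\theta_j^r)^2$ and $\rho_r^2:=\sum_{j\le s}\mu_j+\sigma_r^2$.

**Assumption 2 (Bounded tasks).** There is a constant $K\ge1$ such that, for all $i\le m$ and $j\le s$,
$$s,\ \rho_i^2,\ \rho_r^2,\ n_v/n_t\ \le K,\qquad \sigma^2,\ \mu_j,\ \operatorname{avg}_i\theta_{ij}^2\ \ge 1/K.$$

Both assumptions hold throughout. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and may change between lines.

### 2.2 Meta-SGD process

The meta parameters are an initialization $w\in\mathbb R^p$ and step sizes $a\in\mathbb R^p$. The inner step and the meta loss are
$$w^{(i)}:=w+\frac1{n_t}\,a\odot X_i^t\big(y_i^t-(X_i^t)^Tw\big),\qquad \mathcal L^{\rm meta}:=\frac1{2mn_v}\sum_i\big\|y_i^v-(X_i^v)^Tw^{(i)}\big\|^2.$$
MAML is the case in which all $a_j$ equal a prescribed number. The test task uses the same rule with $(X^r,y^r,n_r)$ to produce $w^r$. For a fresh input $x$, the test error is
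$$R(w,a):=\mathbb E\,(x^Tw^r-x^T\theta^r)^2=\mathbb E\|w^r-\theta^r\|^2,$$
where the meta-training data are held fixed.

### 2.3 Solutions of minimizing meta loss

We call $(w,a)$ an *interpolator* if $\mathcal L^{\rm meta}=0$. Since $w$ and $a$ have different units, their joint norm needs a weight $\kappa\ge0$. A *min-norm solution* is any
$$(\hat w,\hat a)\in\arg\min\ J(w,a):=\|a\|^2+\frac{\|w\|^2}{\kappa}\quad\text{subject to}\quad\mathcal L^{\rm meta}=0. \tag{1}$$
We use the conventions $0/0=0$ and $z/0=\infty$ for $z>0$. Thus $\kappa=0$ fixes $w=0$. The constraints are then linear, and (1) is the limit of gradient descent started at $a=0$. For $\kappa>0$ the constraints are bilinear, and (1) describes the global minimizers under vanishing weight decay.

We split $w=(u,\tilde w)$ and $a=(\alpha,\tilde a)$ with $u,\alpha\in\mathbb R^s$. For a min-norm solution we write $\hat a=(\hat\alpha,\tilde a)$.

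## 3 Main Results

We begin by expressing the test error through the meta parameters. The following formula extends Lemma 1 of Ju et al. (2023) to vector step sizes.

**Lemma 1.** Let $q_j:=\mathbb E(\theta_j^r-w_j)^2$ for $j\le p$. Then
$$R(w,a)=\sum_{j\le p}(1-a_j)^2q_j+\frac1{n_r}\sum_{j\le p}a_j^2\Big(q_j+\sum_{l\le p}q_l+\sigma_r^2\Big).$$

### 3.1 Understanding the test error

By Lemma 1, the choice $w=0$, $\alpha=\mathbf 1$, $\tilde a=0$ has error $O(1/n_r)$ for every $p$. This choice needs the true features to be known.

For comparison, call a learner *rotation-equivariant* if applying an orthogonal matrix to all inputs, with the labels unchanged, applies that matrix to the law of its output $w^r$. Examples include min-norm MAML with any number of inner steps and its ridge-regularized versions. A classical symmetry argument (Ng, 2004; Warmuth and Vishwanathan, 2005) gives the following baseline.

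**Proposition 1.** Every rotation-equivariant learner satisfies
$$\mathbb E\|w^r-\theta^r\|^2\ge\Big(1-\frac{m(n_t+n_v)+n_r}{p}\Big)\,\mathbb E\|\theta^r\|^2 .$$

Lemma 1 and Proposition 1 are proved in Appendix D.

### 3.2 Characterization of the overfitted solution

Our results apply when
$$\varepsilon:=\sqrt{\frac{(m+\ln p)\,n_t}{p}}+\sqrt{\frac{\ln p}{n_v}}$$
is small. If also $n_r\ll p$, Proposition 1 places all rotation-equivariant learners at the null risk or above. Define
$$k:=\kappa n_t,\qquad \Lambda:=\frac{p\,(1+k)}{mn_tn_v},\qquad \tau:=\frac{\kappa n_v}{1+k},\qquad \chi:=\frac{\tau}{1+k}.$$
Note that $0\le\chi\le\tau\le K$. For $\alpha\in\mathbb R^s$ and $v,\beta\in\mathbb R^{n_t}$, let
$$\omega(v):=\frac{1+k}{k+\|v\|^2},\qquad \ell(\alpha,v;\beta):=\frac{\|v-\beta\|^2}{\tau}+\omega(v)\big(\sigma^2+\|\beta_S-\alpha\odot v_S\|^2\big).$$
Put $\psi(\alpha;\beta):=\min_v\ell(\alpha,v;\beta)$, $\beta_i:=(\theta_i,\sigma,0,\dots,0)$, and
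$$\Psi(\alpha):=\Lambda\|\alpha\|^2+\operatorname{avg}_i\psi(\alpha;\beta_i).$$
Here $\beta_i$ represents the training labels of task $i$, and $v$ represents the training residual that the initialization leaves.

**Theorem 1.** Suppose $\varepsilon\le c$. For each $\kappa\ge0$, with probability at least $1-C/(mn_v)$, min-norm solutions exist and all of them satisfy
$$\|\hat w\|^2\le\frac{C\kappa}{\Lambda}\le\frac{Cmn_v}{p},\qquad\|\hat a\|^2\le\frac C\Lambda,\qquad\|\hat\alpha\|_\infty\le2,\qquad\Psi(\hat\alpha)\le\min\Psi+C\varepsilon .$$

Thus the initialization is always close to zero, and anything useful must be learned by the step sizes.

When $\chi$ is small, the reduced problem can be solved. Let $\omega_i:=\omega(\beta_i)$ and $h_j:=\operatorname{avg}_i\omega_i\theta_{ij}^2$. Let $\alpha_j^*$ be the unique root in $(0,1)$ of
$$h_j\,\varphi(z)=\Lambda,\qquad\varphi(z):=\frac{(1-z)(1+\tau z)}{z\,(1+\tau z^2)^2}. \tag{2}$$
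For $\tau=0$ this root is $h_j/(h_j+\Lambda)$. Define
$$V:=\frac1{1+k}\operatorname{avg}_i\ \omega_i^2\rho_i^2\big(\sigma^2+\|(\mathbf 1-\alpha^*)\odot\theta_i\|^2\big),$$
$$R^*:=\sum_{j\le s}\Big[(1-\alpha_j^*)^2\mu_j+\frac{(\alpha_j^*)^2(\mu_j+\rho_r^2)}{n_r}\Big]+\frac{\rho_r^2V}{\Lambda n_r},\qquad \zeta:=\frac{k}{(1+k)^2}\,\frac{m^3n_t^2n_v^2}{p^3}.$$

**Theorem 2 (Descent curve).** Suppose $\Delta:=\varepsilon+\sqrt\chi\le c$. On the event of Theorem 1, every min-norm solution satisfies
$$\|\hat\alpha-\alpha^*\|+\big|\Lambda\|\tilde a\|^2-V\big|\le C\sqrt\Delta,$$
$$|R(\hat w,\hat a)-R^*|\le C\sqrt\Delta\,\Big(1+\frac1{\Lambda n_r}\Big)+C\zeta .$$

When $\chi$ is not small, the step sizes stay away from $\mathbf 1$, however small $\Lambda$ is.

**Proposition 2.** On the event of Theorem 1, every min-norm solution satisfies $\|\hat\alpha-\mathbf 1\|\ge c\chi^2-C\varepsilon$.

**Theorem 3 (Benign overfitting).** Consider a sequence of problems with $K$ fixed, $\varepsilon\to0$ and $\zeta\to0$. Suppose that $n_r\ge n_v/K$ or that $k\le K$. Then, for any choice of min-norm solutions, $R(\hat w,\hat a)\to0$ in probability if and only if
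$$\Lambda\to0,\qquad\Lambda n_r\to\infty,\qquad\chi\to0 .$$

The usual protocol $n_r=n_t$ is covered for every $\kappa$, and there $\Lambda n_r\to\infty$ is automatic. The hypothesis $\zeta\to0$ is used only for sufficiency. Given $\varepsilon\to0$, it holds if $\kappa=0$, if $n_v=O(\sqrt{n_t})$, or if $p\gg m(n_tn_v)^{2/3}$.

These results have the following consequences.

**1) Overfitted step sizes can remove both the bias and the task diversity error.** Take $\kappa=0$, $n_r=n_t$ and $\varepsilon\to0$. The test error vanishes if and only if $p\ll mn_tn_v$. The reason is that $a_j$ multiplies the $j$-th coordinate of the inner gradient. That coordinate has mean square of order $1$ for a true feature and of order $1/n_t$ otherwise. The inner step therefore creates the anisotropy that benign overfitting needs.

**2) The initialization must be penalized more heavily than the step sizes.** Since
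$$\Lambda=\frac{p}{mn_tn_v}+\frac{\kappa p}{mn_v},$$
benign overfitting requires $\kappa\ll mn_v/p$. For the unweighted norm $\kappa=1$, Theorem 1 gives $\hat w\to0$ and $\hat a\to0$, so the error tends to the null risk.

**3) The descent floor decreases to zero as the test task gains samples.** For $\kappa=0$, put
$$g_1:=\sum_{j\le s}\mu_j/h_j^2,\qquad g_2:=\rho_r^2\sigma^2\operatorname{avg}_i\rho_i^{-2}.$$
For $\Lambda\le1$ we have $R^*=g_1\Lambda^2+g_2/(\Lambda n_r)+O(\Lambda^3+1/n_r)$, and for $\Lambda\ge1$ we have $R^*\ge c$. Hence, as $n_r\to\infty$, the floor of $R^*$ and its location are
$$3\Big(\frac{g_1g_2^2}{4n_r^2}\Big)^{1/3}(1+o(1))\qquad\text{at}\qquad p=\Big(\frac{g_2}{2g_1n_r}\Big)^{1/3}mn_tn_v\,(1+o(1)).$$

**4) The initialization can help by absorbing the noise.** Equation (2) gives $1-\alpha_j^*\le C\Lambda$, and $V\le C/(1+k)$. Therefore
$$R^*\le C\Big(\Lambda^2+\frac1{n_r}+\frac1{(1+k)\Lambda n_r}\Big). \tag{3}$$
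With $\Lambda=n_r^{-1/2}$ and $k\ge\sqrt{n_r}$, this is $O(1/n_r)$. It improves on the $n_r^{-2/3}$ floor above and matches the order obtained in Section 3.1 with known true features.

**5) Sharing the noise can be harmful when both extremes are benign.** Let $m=n_t=n_v=n_r=n$, $p=\lceil n^{5/2}\rceil$ and $\kappa=n^{-\gamma}$. By Theorem 3,
$$R(\hat w,\hat a)\to0\quad\Longleftrightarrow\quad\gamma>\tfrac12\ \text{ and }\ \gamma\ne1 .$$
At $\gamma=1$, the two groups of parameters fit comparable shares of the noise. The function $\ell$ shows what goes wrong. Enlarging the training residual $v$ decreases $\omega(v)$, because larger inner gradients let the step sizes fit noise more cheaply. So it pays for the initialization to make the training residuals *worse*. The step sizes are then calibrated to inflated gradients, which do not occur on a new task.

## 4 Tightness of the bound and its proof sketch

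We prove Theorem 1 through lower and upper bounds on $J$ that agree up to a factor $1+O(\varepsilon)$. Split each feature matrix $X_i^t$ or $X_i^v$ into its first $s$ rows $H_i^t$ or $H_i^v$ and its remaining rows $Z_i^t$ or $Z_i^v$. Let $\mathcal H$ be the $\sigma$-field generated by the $H$-matrices and the noise. It determines all training-task labels and is independent of the $Z$-matrices.

We treat the training residuals $e_i:=y_i^t-(X_i^t)^Tw$ as additional variables. Given $(u,\alpha,e)$, set
$$b_i:=y_i^t-(H_i^t)^Tu-e_i,\qquad r_i:=y_i^v-(H_i^v)^T\Big(u+\frac{\alpha\odot H_i^te_i}{n_t}\Big).$$
The pair $(w,a)$ is an interpolator with residuals $e_i$ exactly when, for all $i$,
$$(Z_i^t)^T\tilde w=b_i,\qquad (Z_i^v)^T\tilde w+\frac1{n_t}(Z_i^v)^T\operatorname{diag}(\tilde a)Z_i^te_i=r_i. \tag{4}$$
For fixed $(u,\alpha,e)$, these equations are linear. With $D_i:=\kappa+\|e_i\|^2/n_t^2$, define
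$$F:=\|\alpha\|^2+\frac{\|u\|^2}\kappa+\frac1p\sum_i\Big(\frac{\|b_i\|^2}\kappa+\frac{\|r_i\|^2}{D_i}\Big),\qquad T:=\frac1p\sum_i\frac{\|r_i\|^2\|e_i\|^2}{n_t^2D_i^2}.$$

**Proposition 3 (Lower bound).** Suppose $\varepsilon\le c$. With probability at least $1-C/(mn_v)$, every interpolator with $J<\infty$ satisfies
$$(1+C_1\varepsilon)J\ \ge\ F+\Big(\sqrt{1+C_1\varepsilon}\,\|\tilde a\|-\sqrt T\Big)^2,$$
where $C_1$ depends only on $K$.

**Proposition 4 (Upper bound).** Suppose $\varepsilon\le c$, and let $(u,\alpha,e)$ be $\mathcal H$-measurable with $F<\infty$. With probability at least $1-C/(mn_v)$, some interpolator has $J\le(1+C\varepsilon)F$.

The difficulty in Proposition 3 is that $e_i$ may depend on all of the data, so the system (4) need not be well conditioned. However, $r_i$ always lies in a fixed $\mathcal H$-measurable subspace of dimension $s+1$. After projecting onto this subspace, the matrices $(Z_i^v)^T\operatorname{diag}(\tilde a)Z_i^t$ have only $m(s+1)n_t\ll p$ entries in total. A single covariance estimate then controls them for all $\tilde a$, and hence for all $e$.

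Both propositions are proved in Appendix E. In Appendix F, a change of variables turns $\Lambda F$ into the objective that defines $\Psi$. The square in Proposition 3 then identifies $\|\tilde a\|$, which gives Theorem 2 in Appendix G. Appendix H proves Proposition 2 and Theorem 3.

## 5 Conclusion

Overfitting the step sizes can give vanishing test error with isotropic features, far beyond the dimension at which MAML fails. We found the descent curve and the conditions for benign overfitting, including a condition that comes from the interaction of the two groups of meta parameters. Our results concern global minimizers with bounded $s$, and we do not show that gradient descent reaches them when $\kappa>0$. That question, and whether the remainder $\zeta$ can be removed, are left open.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.
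- A. Antoniou, H. Edwards, A. Storkey. How to train your MAML. *ICLR*, 2019.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- A. Bernacchia. Meta-learning with negative learning rates. *ICLR*, 2021.
- L. Chen, S. Lu, T. Chen. Understanding benign overfitting in gradient-based meta learning. *NeurIPS*, 2022.
- C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- Y. Huang, Y. Liang, L. Huang. Provable generalization of overparameterized meta-learning trained with SGD. *NeurIPS*, 2022.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- P. Ju, Y. Liang, N. Shroff. Theoretical characterization of the generalization performance of overfitted meta-learning. arXiv:2304.04312, 2023.
- D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.
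- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Z. Li, F. Zhou, F. Chen, H. Li. Meta-SGD: Learning to learn quickly for few-shot learning. arXiv:1707.09835, 2017.
- Y. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. arXiv:2405.11751, 2024.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018. arXiv:1606.03557.
- A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- J. von Oswald et al. Learning where to learn: Gradient sparsity in meta and continual learning. *NeurIPS*, 2021.
- X. Wang, S. Yuan, C. Wu, R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. *ICML*, 2021.
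- Z. Wang, J. Honorio. The sample complexity of meta sparse regression. *AISTATS*, 2021.
- M. Warmuth, S. Vishwanathan. Leaving the span. *COLT*, 2005.
- R. Zhang, J. Wu, P. Bartlett. In-context learning of a linear transformer block: Benefits of the MLP component and one-step GD initialization. *NeurIPS*, 2024.

## Appendix A. Related work

The closest work is Ju et al. (2023), from which we take the data model and the notion of a descent floor. That paper, Bernacchia (2021), Chen et al. (2022) and Huang et al. (2022) all learn only the initialization, so their meta loss is quadratic. The sufficient condition of Chen et al. requires an effective rank much smaller than the number of samples. This fails for overparameterized isotropic features.

The idea that many weak features act as a ridge penalty comes from single-task regression (Bartlett et al., 2020; Kobak et al., 2020; Tsigler and Bartlett, 2023). It underlies our case $\kappa=0$. For $\kappa>0$, the weak features depend on the parameters being optimized. This is why we need the uniform bound of Proposition 3, and it is the source of Proposition 2.

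Learned step sizes have been studied in other settings. Wang et al. (2021) analyze the tuning of a scalar step size. Von Oswald et al. (2021) observe empirically that meta-learning which parameters to adapt produces sparse updates. In the theory of linear attention, Ahn et al. (2023) and Zhang et al. (2024) study preconditioned gradient steps under the population loss. Lu et al. (2024) derive ridgeless asymptotics for a full matrix trained on order $p^2$ prompts, in a model that is linear in its parameters.

Wang and Honorio (2021) recover a shared support with an explicit $\ell_1$ penalty and a sample size logarithmic in $p$. Our product threshold is a property of min $\ell_2$-norm interpolation, and is not an information-theoretic limit.

## Appendix B. Notation Table

| Symbol | Meaning |
|---|---|
| $w=(u,\tilde w)$ | initialization on the true and the other features |
| $a=(\alpha,\tilde a)$ | step sizes on the true and the other features |
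| $\kappa$, $k=\kappa n_t$ | weight in the norm $J$ |
| $\Lambda$ | effective ridge penalty on $\alpha$ |
| $\tau$ | ease with which $w$ changes the training residuals |
| $\chi$ | strength of the incentive to inflate those residuals |
| $\ell,\psi,\Psi$ | reduced objectives |
| $\varepsilon,\Delta,\zeta$ | error terms |

## Appendix C. Some Useful Lemmas

We use four known facts.

- **(F1)** The singular values of an $N\times n$ standard Gaussian matrix with $N\ge n$ lie within $\sqrt n+z$ of $\sqrt N$, with probability at least $1-2e^{-z^2/2}$ (Vershynin, 2010, Corollary 5.35).
- **(F2)** A chi-square variable with $n$ degrees of freedom exceeds $2n+3z$ with probability at most $e^{-z}$ (Laurent and Massart, 2000).
- **(F3)** A polynomial $f$ of degree two in Gaussian variables satisfies $\mathbb Ef^8\le7^8(\mathbb Ef^2)^4$ (hypercontractivity; Janson, 1997, Chapter 5).
- **(F4)** Let $\xi_1,\dots,\xi_N\in\mathbb R^n$ be i.i.d., centered and isotropic, with $N\ge2n$ and $\mathbb E\langle\xi_1,y\rangle^8\le7^8$ for all unit $y$. With probability at least $1-1/n$,
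$$\Big\|\frac1N\sum_j\xi_j\xi_j^T-I\Big\|\le C\Big(\frac{\max_j\|\xi_j\|^2}N+\sqrt{\frac nN}\Big)$$
(Tikhomirov, 2018, Corollary 2).

From now on $\varepsilon\le c$. In particular, $\min\{n_t,n_v\}\ge\max\{\ln p,s+1\}$, $m(n_t+n_v)\le C\varepsilon^2p$, and $p-s=(1+O(\varepsilon^2))p$.

### C.1 Estimation on random matrices

Let $Z:=[Z_1^t,Z_1^v,\dots,Z_m^t,Z_m^v]$. Let $Y_i^t:=n_t^{-1/2}[(H_i^t)^T,\ \eta_i^t/\sigma]\in\mathbb R^{n_t\times(s+1)}$, and define $Y_i^v$ in the same way.

**Lemma 2.** With probability at least $1-C/p$, the following hold:

1. Each of the $2m$ matrices $Y=Y_i^t,Y_i^v$ satisfies $\|Y^TY-I\|\le C\varepsilon$.
2. $\|Z^TZ-pI\|\le C\varepsilon p$.
3. Every row of $Z$ has squared norm at most $Cmn_t$.

*Proof.* Apply (F1) with $z=2\sqrt{\ln p}$ and (F2) with $z=2\ln p$. Then take a union bound over the $2m+1$ matrices and the at most $p$ rows. ∎

**Lemma 3.** Let $l\le s+1$ and $n\in\{n_t,n_v\}$. For $j\le p-s$, let $\xi_j:=(g_{ij}\otimes g'_{ij})_{i\le m}\in\mathbb R^{mln}$, where all $g_{ij}\in\mathbb R^l$ and $g'_{ij}\in\mathbb R^n$ are independent standard Gaussian vectors. With probability at least $1-C/(mn_v)$,
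$$\Big\|\sum_j\xi_j\xi_j^T-pI\Big\|\le C\varepsilon p.$$

*Proof.* The $\xi_j$ are i.i.d., centered and isotropic. Fact (F3) gives the moment condition in (F4). By (F2), with probability at least $1-2/p$, we have $\|g'_{ij}\|^2\le Cn$ for all $i,j$ and $\sum_i\|g_{ij}\|^2\le C(m+\ln p)$ for all $j$. On this event,
$$\max_j\|\xi_j\|^2\le C(m+\ln p)n\le C\varepsilon^2p.$$
Since $mln\le C\varepsilon^2p$, (F4) gives the claim. ∎

### C.2 Properties of the reduced objective

Let $Q:=[-2,2]^s$. For $\alpha\in\mathbb R^s$, obtain $\bar\alpha\in Q$ by replacing every coordinate with $|\alpha_j|>2$ by $2$. Note that $\omega(v)$ lies between $1$ and $\|v\|^{-2}$. Hence $\omega_i$ and $h_j$ lie in $[c,C]$.

**Lemma 4.** Fix $i$, and let $\beta,\beta'$ lie within distance $\sigma/2$ of $\beta_i$. There is a constant $L=L(K)$ such that the following hold.

(a) For $\alpha\in Q$, $\psi(\alpha;\beta)\le L$. Whenever $\ell(\alpha,v;\beta)\le2L$, we have $\|v-\beta\|\le C\sqrt\tau$ and $c\le\omega(v)\le C$.

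(b) Let $\alpha,\alpha'\in Q$ and $\delta:=\|\alpha-\alpha'\|+\|\beta-\beta'\|\le c$. If $v$ minimizes $\ell(\alpha,\cdot\,;\beta)$, then
$$\ell(\alpha',v+\beta'-\beta;\beta')\le\psi(\alpha;\beta)+C\delta.$$
Consequently $\psi$ is $C$-Lipschitz on this convex set of pairs $(\alpha,\beta)$.

(c) For all $\alpha\in\mathbb R^s$, $\psi(\bar\alpha;\beta)\le\psi(\alpha;\beta)$.

(d) If $\alpha\in Q$ and $\alpha_j=2$, then changing $\alpha_j$ to $1$ decreases $\psi(\alpha;\beta)$ by at least $c$ times the square of the $j$-th coordinate of $\beta$.

*Proof.* (a) For the first claim, take $v=\beta$. If $\ell\le2L$, then $\|v-\beta\|^2\le2L\tau$ and $\sigma^2\omega(v)\le2L$. The first of these gives $\|v\|\le C$, so $\omega(v)\ge c$.

(b) The first term of $\ell$ is unchanged. The quantity $1/\omega(v)\ge c$ changes by $O(\delta)$. The remaining factor is a polynomial in bounded variables.

(c) Fix a coordinate $j\le s$, and write $x$ and $z$ for the $j$-th coordinates of $\beta$ and $v$. Changing both signs leaves $\ell$ unchanged, so assume $x\ge0$. Replacing $(\alpha_j,z)$ by $(|\alpha_j|,|z|)$ does not increase $\ell$, so assume that both are nonnegative.

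Now lower $\alpha_j$ to a value $A\ge1$, and replace $z$ by $z':=\max\{z,x/A\}$. If $z'=z$, then $0\le Az-x\le\alpha_jz-x$. Otherwise the new residual $x-Az'$ is zero, $z'$ is closer to $x$ than $z$ was, and $\omega$ decreases. In both cases $\ell$ does not increase. Take $A=2$ for each coordinate with $|\alpha_j|>2$.

(d) Apply the same change with $A=1$ at a minimizer $v$, where $\omega(v)\ge c$ by (a). If $z\ge x$, the decrease is
$$\omega(v)\big[(2z-x)^2-(z-x)^2\big]\ge cx^2.$$
If $z<x$, the decrease is at least $(x-z)^2/K+c(x-2z)^2$. This is at least a constant times $x^2$, because $x=2(x-z)-(x-2z)$. ∎

**Lemma 5.** Equation (2) has a unique root $\alpha_j^*\in(0,1)$. The function
$$f_j(z):=\Lambda z^2+h_j\frac{(1-z)^2}{1+\tau z^2}$$
satisfies $f_j(z)-f_j(\alpha_j^*)\ge c(z-\alpha_j^*)^2$ for all $z\in[-2,2]$.

*Proof.* Write $\varphi(z)=(1/z+\tau-1-\tau z)(1+\tau z^2)^{-2}$. Both factors are nonnegative and nonincreasing on $(0,1]$, so $\varphi'(z)\le-c/z^2$ there. Since $\varphi(0+)=\infty$ and $\varphi(1)=0$, the root exists and is unique.

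Differentiation gives $f_j'(z)=2h_jz\,[\varphi(\alpha_j^*)-\varphi(z)]$. The bound on $\varphi'$ then yields
$$\frac{f_j'(z)}{z-\alpha_j^*}\ge\frac c{\alpha_j^*}\ge c\qquad\text{for }z\in(0,1],\ z\ne\alpha_j^*.$$
This proves the claim on $[0,1]$. For $z\in[1,2]$ we have $f_j(z)-f_j(1)\ge c(z-1)^2$. For $z\in[-2,0]$ we have $f_j(z)-f_j(|z|)=4h_j|z|/(1+\tau z^2)\ge cz^2$. These two bounds and the triangle inequality extend the claim to $[-2,2]$. ∎

## Appendix D. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Condition on $\theta^r$ and put $d:=\theta^r-w$. Then $w_j^r-\theta_j^r=-d_j+a_j\bar g_j$, where $\bar g_j$ is the average of $n_r$ independent copies of $x_j(x^Td+\eta)$. Each copy has mean $d_j$ and second moment $\|d\|^2+2d_j^2+\sigma_r^2$. Hence
$$\mathbb E\big[(w_j^r-\theta_j^r)^2\mid\theta^r\big]=(1-a_j)^2d_j^2+\frac{a_j^2}{n_r}\big(d_j^2+\|d\|^2+\sigma_r^2\big).$$
Sum over $j$ and average over $\theta^r$. ∎

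*Proof of Proposition 1.* Let $\Pi$ be the projection onto the span of all $N:=m(n_t+n_v)+n_r$ inputs. We may assume $N<p$. The orthogonal matrix $2\Pi-I$ fixes every input. So, given the data and $\theta^r$, the vector $(I-\Pi)w^r$ has a symmetric law. The conditional error is therefore at least $\|(I-\Pi)\theta^r\|^2$. Finally, $\Pi$ is independent of $\theta^r$ and $\mathbb E\Pi=(N/p)I$. ∎

## Appendix E. Proofs of Propositions 3 and 4

Let $z_{ij}^t$ and $z_{ij}^v$ denote the $j$-th rows of $Z_i^t$ and $Z_i^v$, written as columns.

*Proof of Proposition 3.* Let the columns of $U_i\in\mathbb R^{n_v\times(s+1)}$ be an $\mathcal H$-measurable orthonormal basis of the range of $Y_i^v$. This range contains $r_i$ for every $(u,\alpha,e)$. Define
$$G_i:=U_i^T(Z_i^v)^T\operatorname{diag}(\tilde a)Z_i^t=\sum_j\tilde a_j\,(U_i^Tz_{ij}^v)(z_{ij}^t)^T.$$
Given $\mathcal H$, the stacked vector $(G_i)_i$ equals $\sum_j\tilde a_j\xi_j$, where the $\xi_j$ are as in Lemma 3 with $l=s+1$ and $n=n_t$. By Lemmas 2 and 3, with the stated probability, all $\tilde a$ and $\tilde w$ satisfy
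$$\sum_i\|G_i\|_F^2\le N^2:=(1+C_1\varepsilon)p\|\tilde a\|^2,\qquad\|Z^T\tilde w\|^2\le(1+C_1\varepsilon)p\|\tilde w\|^2. \tag{5}$$

Take an interpolator with $J<\infty$. Set $A_i:=\|(Z_i^v)^T\tilde w\|/\sqrt\kappa$ and $B_i:=\|G_i\|_F$. Multiplying the second equation in (4) by $U_i^T$ gives
$$\|r_i\|\le\sqrt\kappa\,A_i+\frac{\|e_i\|}{n_t}B_i .$$
Define $A_i^*:=\sqrt\kappa\,\|r_i\|/D_i$ and $B_i^*:=\|e_i\|\|r_i\|/(n_tD_i)$. If $\kappa=0$, then $e_i=y_i^t\ne0$ almost surely, so $D_i>0$ in every case. We have
$$(A_i^*)^2+(B_i^*)^2=\frac{\|r_i\|^2}{D_i}\le A_iA_i^*+B_iB_i^*.$$
Expanding the squares therefore gives
$$A_i^2+B_i^2-\frac{\|r_i\|^2}{D_i}\ge(A_i-A_i^*)^2+(B_i-B_i^*)^2\ge(B_i-B_i^*)^2.$$
Now use (4), (5), the Cauchy–Schwarz inequality, and $\sum_i(B_i^*)^2=pT$:
$$\begin{aligned}(1+C_1\varepsilon)p\Big(\frac{\|\tilde w\|^2}\kappa+\|\tilde a\|^2\Big)&\ge\sum_i\Big(\frac{\|b_i\|^2}\kappa+A_i^2\Big)+N^2\\&\ge\sum_i\Big(\frac{\|b_i\|^2}\kappa+\frac{\|r_i\|^2}{D_i}\Big)+N^2-2\sum_iB_iB_i^*+pT\\&\ge\sum_i\Big(\frac{\|b_i\|^2}\kappa+\frac{\|r_i\|^2}{D_i}\Big)+\big(N-\sqrt{pT}\big)^2.\end{aligned}$$
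Divide by $p$ and add the terms in $\alpha$ and $u$. ∎

*Proof of Proposition 4.* By Lemma 2, the equations
$$(Z_i^t)^T\tilde w=b_i,\qquad(Z_i^v)^T\tilde w=\kappa r_i/D_i\qquad(i\le m)$$
have a solution with
$$\|\tilde w\|^2\le\frac{1+C\varepsilon}{p}\sum_i\Big(\|b_i\|^2+\frac{\kappa^2\|r_i\|^2}{D_i^2}\Big).$$

Let $e_i^\circ:=e_i/\|e_i\|$, or a fixed unit vector if $e_i=0$. The linear map
$$\tilde a\mapsto\big((Z_i^v)^T\operatorname{diag}(\tilde a)Z_i^te_i^\circ\big)_{i\le m}$$
has columns $(\langle z_{ij}^t,e_i^\circ\rangle z_{ij}^v)_{i\le m}$. Given $\mathcal H$, Lemma 3 applies to these columns with $l=1$ and $n=n_v$. Hence the map takes the value $(\|e_i\|r_i/(n_tD_i))_{i\le m}$ at some $\tilde a$ with $\|\tilde a\|^2\le(1+C\varepsilon)T$.

This pair $(\tilde w,\tilde a)$ solves (4). Adding the two norm bounds, with weights $1/\kappa$ and $1$, gives $J\le(1+C\varepsilon)F$. ∎

## Appendix F. Proof of Theorem 1

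**Step 1: a change of variables.** Work on the event of Lemma 2. Let $\Phi_i\in\mathbb R^{n_t\times n_t}$ have $(Y_i^t)^T$ as its first $s+1$ rows. Let its other rows be an $\mathcal H$-measurable orthonormal basis of their orthogonal complement. All singular values of $\Phi_i$ are $1+O(\varepsilon)$.

For $\|u\|=O(\varepsilon)$, define
$$v_i:=\frac{\Phi_ie_i}{\sqrt{n_t}},\qquad\beta_i':=\Phi_iY_i^t\binom{\theta_i-u}{\sigma}.$$
Then $\|\beta_i'-\beta_i\|\le C\varepsilon$, and the following identities are exact:
$$(v_i)_S=\frac{H_i^te_i}{n_t},\qquad\frac{\Phi_ib_i}{\sqrt{n_t}}=\beta_i'-v_i,\qquad\frac{r_i}{\sqrt{n_v}}=Y_i^v\binom{\theta_i-u-\alpha\odot(v_i)_S}{\sigma}.$$

Put $P_i:=\sigma^2+\|(\beta_i')_S-\alpha\odot(v_i)_S\|^2$. The last column vector has norm at least $\sigma\ge c$. So replacing $\theta_i-u$ by $(\beta_i')_S$ changes its norm by a factor $1+O(\varepsilon)$. Thus, uniformly in $\alpha$ and $e$, each of the three quantities
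$$\frac{\|e_i\|^2}{n_t},\qquad\frac{\|b_i\|^2}{n_t},\qquad\frac{\|r_i\|^2}{n_v}$$
is within a factor $1+O(\varepsilon)$ of $\|v_i\|^2$, $\|v_i-\beta_i'\|^2$ and $P_i$, respectively. Since $\Lambda/p=(1+k)/(mn_tn_v)$, we obtain
$$\Lambda F=(1+O(\varepsilon))\Big[\Lambda\|\alpha\|^2+\frac{\Lambda\|u\|^2}\kappa+\operatorname{avg}_i\ell(\alpha,v_i;\beta_i')\Big], \tag{6}$$
$$\Lambda T=(1+O(\varepsilon))\operatorname{avg}_iT_i,\qquad T_i:=\frac{\omega(v_i)^2\|v_i\|^2P_i}{1+k}\le\ell(\alpha,v_i;\beta_i'). \tag{7}$$

**Step 2: the upper bound.** By Lemma 4(a)–(c), $\Psi$ attains its minimum at some $\alpha^\circ\in Q$, and $\min\Psi\le\Psi(0)\le L$. Let $v_i^\circ$ minimize $\ell(\alpha^\circ,\cdot\,;\beta_i)$. Choose $u=0$, $\alpha=\alpha^\circ$, and $e_i$ such that $v_i=v_i^\circ+\beta_i'-\beta_i$. This choice is $\mathcal H$-measurable. Lemma 4(b), equation (6) and Proposition 4 give an interpolator with
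$$\Lambda J\le\min\Psi+C\varepsilon\le C. \tag{8}$$
The interpolators satisfying (8) form a nonempty compact set. So min-norm solutions exist, and all of them satisfy (8). This gives $\|\hat a\|^2\le C/\Lambda$ and
$$\|\hat w\|^2\le\frac{C\kappa}{\Lambda}\le\frac{Cmn_v}p\le C\varepsilon^2.$$

**Step 3: the lower bound.** Take any min-norm solution. By Step 2, its $u$ is $O(\varepsilon)$, so Step 1 applies. Write $\ell_i:=\ell(\hat\alpha,v_i;\beta_i')$. Proposition 3, (6) and (8) give
$$\Lambda\|\hat\alpha\|^2+\operatorname{avg}_i\ell_i+\Lambda\Big(\sqrt{1+C_1\varepsilon}\,\|\tilde a\|-\sqrt T\Big)^2\le\min\Psi+C\varepsilon. \tag{9}$$

Let $\bar\alpha$ be the clipped version of $\hat\alpha$. By Lemma 4(c) and (b),
$$\ell_i\ge\psi(\bar\alpha;\beta_i')\ge\psi(\bar\alpha;\beta_i)-C\varepsilon.$$
Hence $\Psi(\bar\alpha)\le\min\Psi+C\varepsilon$. If some $\bar\alpha_j$ were $2$, Lemma 4(d) would give
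$$\Psi(\bar\alpha)\ge\min\Psi+c\operatorname{avg}_i\theta_{ij}^2\ge\min\Psi+c/K.$$
This is impossible for small $\varepsilon$. Therefore $\bar\alpha=\hat\alpha$, which proves the last two claims.

The event of the theorem is the intersection of the events of Lemma 2 and Propositions 3 and 4. ∎

## Appendix G. Proof of Theorem 2

**Step 1: the step sizes of the true features.** Fix $\alpha\in Q$. Let $\ell_i^0(v)$ be $\ell(\alpha,v;\beta_i)$ with $\omega(v)$ replaced by $\omega_i$. The minimizers of both functions satisfy $\|v-\beta_i\|\le C\sqrt\tau$. For every such $v$,
$$\Big|\frac1{\omega(v)}-\frac1{\omega_i}\Big|=\frac{\big|\|v\|^2-\rho_i^2\big|}{1+k}\le\frac{C\sqrt\tau}{1+k}\le C\sqrt\chi .$$
Since $\chi$ is small, the two minimum values differ by $O(\sqrt\chi)$. The function $\ell_i^0$ is a separable quadratic, and
$$\min_v\ell_i^0=\omega_i\sigma^2+\sum_{j\le s}\frac{\omega_i\theta_{ij}^2(1-\alpha_j)^2}{1+\tau\omega_i\alpha_j^2}.$$
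Moreover, $\tau|\omega_i-1|=\tau|1-\rho_i^2|/(k+\rho_i^2)\le C\chi$. Thus, uniformly on $Q$,
$$\Psi(\alpha)=\sigma^2\operatorname{avg}_i\omega_i+\sum_{j\le s}f_j(\alpha_j)+O(\sqrt\chi).$$
Theorem 1 gives $\Psi(\hat\alpha)\le\Psi(\alpha^*)+C\varepsilon$. Lemma 5 then yields $\|\hat\alpha-\alpha^*\|^2\le C\Delta$.

**Step 2: the other step sizes.** Write $\psi_i:=\psi(\hat\alpha;\beta_i')\le L$. By Lemma 4(b),
$$\Lambda\|\hat\alpha\|^2+\operatorname{avg}_i\psi_i\ge\min\Psi-C\varepsilon.$$
Compare this with (9), and use $\Lambda\|\tilde a\|^2\le C$. We get
$$\operatorname{avg}_i(\ell_i-\psi_i)\le C\varepsilon,\qquad\big|\Lambda\|\tilde a\|^2-\Lambda T\big|\le C\sqrt\varepsilon. \tag{10}$$

Write $V=\operatorname{avg}_iV_i$, where $V_i:=\omega_i^2\rho_i^2(\sigma^2+\|(\mathbf 1-\alpha^*)\odot\theta_i\|^2)/(1+k)\le C$. We compare $T_i$ with $V_i$ in two cases.

- If $\ell_i>2L$, then $\ell_i\le2(\ell_i-\psi_i)$, so $T_i+V_i\le C(\ell_i-\psi_i)$. By (10), these tasks contribute $O(\varepsilon)$ to $\operatorname{avg}_i|T_i-V_i|$.
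- If $\ell_i\le2L$, Lemma 4(a) gives $\|v_i-\beta_i\|\le C(\sqrt\tau+\varepsilon)$ and $\omega(v_i)\le C$. Hence
$$|T_i-V_i|\le\frac{C\big(\sqrt\tau+\varepsilon+\|\hat\alpha-\alpha^*\|\big)}{1+k}\le C\sqrt\Delta.$$

Together with (7) and (10), this proves $|\Lambda\|\tilde a\|^2-V|\le C\sqrt\Delta$.

**Step 3: the test error.** Theorem 1 gives $\|\hat w\|\le C\varepsilon$ and $\hat\alpha\in Q$. By Lemma 1, for every value of $\chi$,
$$R(\hat w,\hat a)=\sum_{j\le s}\Big[(1-\hat\alpha_j)^2\mu_j+\frac{\hat\alpha_j^2(\mu_j+\rho_r^2)}{n_r}\Big]+\big(\rho_r^2+O(\varepsilon)\big)\frac{\|\tilde a\|^2}{n_r}+W+O(\varepsilon), \tag{11}$$
where
$$0\le W:=\sum_{j>s}\Big[(1-\hat a_j)^2+\frac{\hat a_j^2}{n_r}\Big]\hat w_j^2\le2\|\tilde w\|^2+3\|\tilde a\|^2\|\tilde w\|_\infty^2 .$$

The constraints involve $\tilde w$ only through $Z^T\tilde w$. Minimality therefore forces $\tilde w=Zd$ for some vector $d$. Lemma 2 gives $\|d\|^2\le C\|\tilde w\|^2/p$ and $\|\tilde w\|_\infty^2\le Cmn_t\|d\|^2$. By Theorem 1,
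$$\|\tilde a\|^2\|\tilde w\|_\infty^2\le C\,\frac{mn_t}p\,\frac{\kappa}{\Lambda^2}=C\zeta.$$
Substituting this bound and Steps 1 and 2 into (11) proves the theorem. ∎

## Appendix H. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* We may assume $\chi>0$. Let $v$ minimize $\ell(\mathbf 1,\cdot\,;\beta_i)$. Write $\omega:=\omega(v)$ and
$$\lambda:=\chi\,\omega^2\big(\sigma^2+\|\theta_i-v_S\|^2\big).$$
By Lemma 4(a), $\omega\in[c,C]$ and $\lambda\ge c\chi$. Since $\nabla\omega(v)=-2\omega^2v/(1+k)$, stationarity gives
$$(1-\lambda)v_{s+1}=\sigma,\qquad(1+\tau\omega-\lambda)v_S=(1+\tau\omega)\theta_i .$$
We have $v_{s+1}\ge0$, because otherwise changing its sign would decrease $\ell$. The first equation then gives $\lambda<1$. The second gives $v_S=t_i\theta_i$ with
$$t_i\ge1+\frac{\lambda}{1+\tau\omega}\ge1+c_1\chi,$$
where $c_1$ does not depend on $i$.

Put $\gamma:=1/(1+c_1\chi)$. Then $\gamma t_i\ge1$ and $1-\gamma\ge c\chi$. Evaluating $\ell(\gamma\mathbf 1,\cdot\,;\beta_i)$ at the same $v$ gives
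$$\begin{aligned}\psi(\mathbf 1;\beta_i)-\psi(\gamma\mathbf 1;\beta_i)&\ge\omega\|\theta_i\|^2\big[(t_i-1)^2-(\gamma t_i-1)^2\big]\\&\ge\omega\|\theta_i\|^2(1-\gamma)(t_i-1)\ \ge\ c\chi^2\|\theta_i\|^2.\end{aligned}$$

If $\|\hat\alpha-\mathbf 1\|\ge1-\gamma$, the claim follows from $\chi\le K$. Otherwise $\hat\alpha_j\ge\gamma$ for all $j$, so $\|\hat\alpha\|\ge\|\gamma\mathbf 1\|$. Theorem 1, Lemma 4(b) and Assumption 2 then give
$$C\varepsilon\ge\Psi(\hat\alpha)-\Psi(\gamma\mathbf 1)\ge c\chi^2-C\|\hat\alpha-\mathbf 1\|.\qquad∎$$

*Proof of Theorem 3.* Since $\varepsilon\to0$ forces $n_v\to\infty$, the event of Theorem 1 has probability tending to one.

Suppose that the three conditions hold. Then $\Delta\to0$ and $n_r\to\infty$. Equation (3) gives $R^*\to0$, and the error bound in Theorem 2 also tends to zero. Hence $R(\hat w,\hat a)\to0$ in probability.

Conversely, suppose that $R(\hat w,\hat a)\to0$ in probability. By (11) and Assumption 2, $\hat\alpha\to\mathbf 1$ and $\|\tilde a\|^2/n_r\to0$ in probability. Proposition 2 gives $\chi\to0$. Theorem 2 now applies and gives $\alpha^*\to\mathbf 1$. Equation (2) then gives $\Lambda\to0$.

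It remains to show that $\Lambda n_r\to\infty$. If $n_r\ge n_v/K$, then $\Lambda n_r\ge p/(Kmn_t)\to\infty$. If $k\le K$, then $V\ge c$, so Theorem 2 gives $\|\tilde a\|^2\ge c/\Lambda$ with probability tending to one. Since $\|\tilde a\|^2/n_r\to0$, we again have $\Lambda n_r\to\infty$. ∎
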